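\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large \bf Stepsize Thresholds for the Primal-Dual Method}

\vspace{5pt}

{\Large \bf with Changing Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\hrule

\vspace{10pt}

{\bf Abstract:} We study how large a constant stepsize $\lambda$ can be in Konnov's
primal-dual method for convex problems with changing linear constraints.
The known condition is $\lambda^{2}\|A_{(k)}\|^{2}<1/2$, where $A_{(k)}$ is the matrix of the
constraints active at iteration $k$. For fixed constraints the sharp constant is $4/3$.
We show that this constant fails for changing constraints: the method can diverge below it
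on a consensus problem with seven agents whose graph is always connected.
Our positive results assume that the problems used infinitely often have a common saddle point,
which is necessary for convergence. Then the whole primal-dual sequence converges under arbitrary changes
with the constant $1.32$, and with the sharp constant $4/3$ if the norm is taken over the
constraints of two consecutive iterations. If each activated constraint is kept for exactly two
iterations, the sharp constant is $2\sqrt{2}-3/2=1.3284\ldots$

{\bf Key words:} Convex optimization, changing constraints, primal-dual method,
sharp stepsize bounds, divergence, multi-agent optimization.

\vspace{10pt}

\hrule

\vspace{10pt}

{\em MS Classification:} 65K05, 90C25, 68W15, 93A14

\section{Introduction}\label{sc:1}

In large-scale and decentralized optimization only a part of the constraints may be available
at a given iteration, for instance because communication links appear and disappear.
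Konnov \cite{Kon22} proposed a primal-dual method for this situation. It makes a
predictor-corrector proximal step for the active constraints and discards the
multipliers of the others. His analysis assumes that the problems defined by the active sets
have a common saddle point. For a constant stepsize $\lambda$ it requires
\begin{equation}\label{eq:1.1}
\lambda^{2}\|A_{(k)}\|^{2}<c \quad \mbox{for all } k
\end{equation}
with $c=1/2$, where $A_{(k)}$ is the matrix of the active constraints.
If the constraints do not change, the method is a form of the Chambolle--Pock method, whose
best constant is known to be $4/3$; see \cite{HMY20,LY22,BUG23}.

In this paper we ask how far $1/2$ can be raised when the constraints do change.
Let $c^{*}$ be the supremum of the numbers $c$ such that (\ref{eq:1.1}) and a common saddle point
guarantee convergence for all convex problems and all sequences of active sets. We prove that
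\begin{equation}\label{eq:1.2}
1.32\leq c^{*}\leq 2\sqrt{2}-3/2=1.3284\ldots<4/3 .
\end{equation}
Thus the stepsize of \cite{Kon22} can be multiplied by $1.62$, but the theorem for
fixed constraints does not extend to changing ones. We do not find the exact value of $c^{*}$,
although (\ref{eq:1.2}) determines the largest admissible stepsize to within $0.32\%$.

Under the same saddle point assumption we obtain two exact constants. The value $4/3$ is restored, for arbitrary changes, if $A_{(k)}$ in
(\ref{eq:1.1}) is replaced with the matrix of the constraints active at iteration $k$ or $k+1$.
The value $2\sqrt{2}-3/2$ is exact if each activated constraint stays
for exactly two iterations. Finally, we specialize the results to multi-agent
optimization and show that divergence below $4/3$ occurs there too.

\section{The problem, the method and a convergence criterion}\label{sc:2}

We consider the problem
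\begin{equation}\label{eq:2.1}
\min\{f(x) \ | \ x\in X,\ A_{i}x=b_{i},\ i\in L\},\qquad L=\{1,\dots,l\},
\end{equation}
where each $A_{i}$ is a block of rows of a matrix $A$ and $b=(b_{i})_{i\in L}$.
The following assumption is in force throughout.
\begin{enumerate}
\item[{\bf (A1)}] The set $X\subseteq\mathbb{R}^{n}$ is nonempty, closed and convex, and
$f:\mathbb{R}^{n}\to\mathbb{R}$ is convex.
\end{enumerate}

For $I\subseteq L$, let $A_{I}$ and $b_{I}$ consist of the blocks with indices in $I$.
Matrix norms are spectral, $\|A_{\varnothing}\|=0$, and $E$ is the unit matrix.
Let $Y_{I}$ be the space of dual vectors $y=(y_{i})_{i\in L}$ with $y_{i}=\mathbf{0}$ for $i\notin I$,
and let $P_{I}$ be the orthogonal projection onto $Y_{I}$.
Write $\tilde f$ for the sum of $f$ and the indicator function of $X$.
The Lagrangian saddle points of the problem that retains only the constraints from $I$ form the set
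$$
W^{*}_{I}=\{(x,y) \ | \ y\in Y_{I},\ A_{I}x=b_{I},\ -A^{\top}y\in\partial\tilde f(x)\}.
$$
We put $W^{*}=W^{*}_{L}$. As in \cite{Kon22}, a set $I$ is called {\em basic} if $A_{I}x=b_{I}$ implies $Ax=b$.

A {\em schedule} is any sequence $I_{0},I_{1},\dots$ of subsets of $L$.
We abbreviate $A_{I_{k}}$ to $A_{(k)}$, and likewise for $P$, $Y$ and $W^{*}$.
With a constant stepsize $\lambda>0$, the method of \cite{Kon22} generates points $w^{k}=(x^{k},y^{k})$ as follows.

\medskip
\noindent {\bf Method (PDM).} Start from $w^{0}\in X\times Y_{(0)}$. For $k=1,2,\dots$ perform three steps.

{\em Step 1:} $p^{k}=P_{(k)}[y^{k-1}+\lambda(Ax^{k-1}-b)]$.

{\em Step 2:} $x^{k}=\mathop{\rm argmin}_{x\in X}\{f(x)+\langle p^{k},Ax\rangle+\|x-x^{k-1}\|^{2}/(2\lambda)\}$.

{\em Step 3:} $y^{k}=P_{(k)}[y^{k-1}+\lambda(Ax^{k}-b)]$.
\medskip

Setting $d^{k}=x^{k}-x^{k-1}$, we have
\begin{equation}\label{eq:2.2}
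-d^{k}-\lambda A^{\top}p^{k}\in\lambda\,\partial\tilde f(x^{k}),\qquad
y^{k}-p^{k}=\lambda P_{(k)}Ad^{k}.
\end{equation}

\begin{definition}\label{def:2.1}
A set $I$ is recurrent if $I_{k}=I$ for infinitely many $k$. The intersection of the
sets $W^{*}_{I}$ over all recurrent $I$ is denoted by $W^{*}_{\infty}$.
\end{definition}

Our second assumption is the hypothesis of \cite[Theorem 1]{Kon22}, imposed only for large $k$.
\begin{enumerate}
\item[{\bf (A2)}] The set $W^{*}_{\infty}$ is nonempty.
\end{enumerate}

The next inequality is equivalent to that of \cite[Proposition 3]{Kon22}.

\begin{lemma}\label{lm:2.1}
If $w^{*}=(x^{*},y^{*})\in W^{*}_{(k)}$, then
\begin{equation}\label{eq:2.3}
\|w^{k}-w^{*}\|^{2}\leq\|w^{k-1}-w^{*}\|^{2}-\|p^{k}-y^{k-1}\|^{2}-\|d^{k}\|^{2}+\lambda^{2}\|A_{(k)}d^{k}\|^{2}.
\end{equation}
\end{lemma}
{\bf Proof.} Monotonicity of $\partial\tilde f$ and (\ref{eq:2.2}) give
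$\langle d^{k}+\lambda A^{\top}(p^{k}-y^{*}),x^{k}-x^{*}\rangle\leq0$.
Since $p^{k}-y^{*}\in Y_{(k)}$, Step 3 turns this into
$$
2\langle d^{k},x^{k}-x^{*}\rangle+2\langle p^{k}-y^{*},y^{k}-y^{k-1}\rangle\leq0 .
$$
The first term equals $\|x^{k}-x^{*}\|^{2}-\|x^{k-1}-x^{*}\|^{2}+\|d^{k}\|^{2}$, and the second equals
$$
\|y^{k}-y^{*}\|^{2}-\|y^{k-1}-y^{*}\|^{2}+\|p^{k}-y^{k-1}\|^{2}-\|p^{k}-y^{k}\|^{2}.
$$
The equality in (\ref{eq:2.2}) completes the proof. \QED

For $\lambda^{2}\|A_{(k)}\|^{2}>1$, inequality (\ref{eq:2.3}) no longer shows that the distance to $w^{*}$ decreases.
It still reduces convergence to one estimate.

\begin{proposition}\label{pro:2.1}
Let (A1) hold and let $\lambda>0$ be arbitrary.
\begin{description}
\item{(i)} If $\{w^{k}\}$ converges, its limit belongs to $W^{*}_{\infty}$. In particular, (A2) holds.
\item{(ii)} If (A2) holds and $\sum_{k}\|d^{k}\|^{2}<\infty$, then $\{w^{k}\}$ converges.
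\end{description}
\end{proposition}
{\bf Proof.} Suppose that $I_{k}=J$, $w^{k-1}\to\bar w$ and $w^{k}\to\bar w=(\bar x,\bar y)$ along a subsequence.
Step 3 gives $\bar y\in Y_{J}$ and $A_{J}\bar x=b_{J}$. By (\ref{eq:2.2}) we have $p^{k}\to\bar y$ and,
since the graph of $\partial\tilde f$ is closed, $-A^{\top}\bar y\in\partial\tilde f(\bar x)$.
Hence $\bar w\in W^{*}_{J}$. This proves (i).

In case (ii), inequality (\ref{eq:2.3}) holds for all large $k$ with a fixed $w^{*}\in W^{*}_{\infty}$.
Summation shows that $\{w^{k}\}$ is bounded and $p^{k}-y^{k-1}\to\mathbf{0}$, so
$w^{k}-w^{k-1}\to\mathbf{0}$ by (\ref{eq:2.2}). Let $\bar w$ be a limit point of $\{w^k\}$.
There are $\varepsilon_{0}>0$ and $k_{0}$ such that
\begin{equation}\label{eq:2.4}
k\geq k_{0},\quad \|w^{k-1}-\bar w\|\leq\varepsilon_{0}\quad\Longrightarrow\quad\bar w\in W^{*}_{(k)}.
\end{equation}
Otherwise, as $L$ is finite, we could find a subsequence as in the first paragraph with $\bar w\notin W^{*}_{J}$.
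Given $\varepsilon\in(0,\varepsilon_{0}]$, choose $j\geq k_{0}$ with
$$
\|w^{j}-\bar w\|^{2}+\lambda^{2}\|A\|^{2}\sum_{i>j}\|d^{i}\|^{2}\leq\varepsilon^{2}.
$$
By induction on $k\geq j$, relations (\ref{eq:2.4}) and (\ref{eq:2.3}) give
$$
\|w^{k}-\bar w\|^{2}\leq\|w^{j}-\bar w\|^{2}+\lambda^{2}\|A\|^{2}\sum_{i=j+1}^{k}\|d^{i}\|^{2}\leq\varepsilon^{2}.
$$
Therefore $w^{k}\to\bar w$. \QED

\section{Convergence under arbitrary changes of the constraints}\label{sc:3}

We will bound $\sum_{k}\|d^{k}\|^{2}$ by following each row of $A$ from its activation to its removal.
Let (A2) hold and fix $(x^{*},y^{*})\in W^{*}_{\infty}$. After dropping finitely many iterations,
we may assume that all the sets $I_{k}$, $k\geq0$, are recurrent. Fix an integer $N\geq2$ and set
$$
z_{k}=x^{\min\{k,N\}}-x^{*},\qquad k\geq0 .
$$
The letter $C$ will denote various constants that do not depend on $N$.

For a sequence $u$ of numbers or vectors, write $\delta_{k}=\delta_{k}(u)=u_{k}-u_{k-1}$.
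Thus $\delta_{k}(z)=d^{k}$ for $1\leq k\leq N$ and $\delta_{k}(z)=\mathbf{0}$ for $k>N$.
We use linear expressions of the form
\begin{equation}\label{eq:3.1}
h_{k}=h_{k}(u)=u_{k}+\sum_{j\geq-1}\rho_{j}(u_{k}-u_{k+j}),\qquad
\rho_{j}\geq0,\quad\sum_{j\geq1}j\rho_{j}\leq1 .
\end{equation}
For each row $a$ of $A$, put $u^{a}_{k}=\lambda\langle a,z_{k}\rangle$ and let $q^{a}_{k}$ be the
corresponding coordinate of $p^{k}-y^{*}$. Finally, let
$$
S(h)=\sum_{a}\sum_{k=1}^{N}h_{k}(u^{a})\,q^{a}_{k}.
$$

\begin{lemma}\label{lm:3.1}
For each $h$ of the form (\ref{eq:3.1}) we have
\begin{equation}\label{eq:3.2}
\sum_{k=1}^{N}\langle h_{k}(z),d^{k}\rangle+S(h)\leq C .
\end{equation}
\end{lemma}
{\bf Proof.} The convex function
$\varphi(\xi)=\lambda[\tilde f(x^{*}+\xi)-\tilde f(x^{*})+\langle A^{\top}y^{*},\xi\rangle]$
is nonnegative and vanishes at zero. The numbers $\varphi_{k}=\varphi(z_{k})$ are finite.
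By (\ref{eq:2.2}), the vector $g^{k}=-d^{k}-\lambda A^{\top}(p^{k}-y^{*})$ belongs to $\partial\varphi(z_{k})$ for $1\leq k\leq N$. Hence
$$
\langle g^{k},h_{k}(z)\rangle\geq\varphi_{k}+\sum_{j\geq-1}\rho_{j}(\varphi_{k}-\varphi_{k+j}).
$$
For $j\geq1$ we have
$\sum_{k=1}^{N}(\varphi_{k}-\varphi_{k+j})=\sum_{k=1}^{j}(\varphi_{k}-\varphi_{N+k})\geq-j\varphi_{N}$.
For $j=-1$ the sum on the left is at least $-\varphi_{0}$. It follows that
$$
\sum_{k=1}^{N}\langle g^{k},h_{k}(z)\rangle\geq\Bigl(1-\sum_{j\geq1}j\rho_{j}\Bigr)\varphi_{N}-\rho_{-1}\varphi_{0}\geq-\rho_{-1}\varphi_{0},
$$
which is (\ref{eq:3.2}). \QED

Let $a$ be a row of the block $A_{i}$. The set of $k\in[1,N]$ with $i\in I_{k}$ splits into maximal
integer intervals $[s,t]$, which we call the {\em runs} of $a$. Outside the runs $q^{a}_{k}=0$,
because $p^{k}$ and $y^{*}$ lie in $Y_{(k)}$. On a run, Steps 1 and 3 give (we omit the superscript $a$)
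\begin{equation}\label{eq:3.3}
q_{k}=\eta+v_{k-1}+u_{k-1},\qquad v_{k}=\sum_{j=s}^{k}u_{j},\quad v_{s-1}=0 .
\end{equation}
Here $\eta$ is a coordinate of $y^{s-1}-y^{*}$, and $\eta=0$ whenever $i\notin I_{s-1}$, in particular if $s>1$.

In the next two lemmas $u$ is an arbitrary real sequence, $s\leq t$ are arbitrary integers, and
$q_{k}$ is defined by (\ref{eq:3.3}) with $\eta=0$.

\begin{lemma}\label{lm:3.2}
Let $h_{k}=u_{k}+\frac12(\delta_{k}-\delta_{k+1})$ and $Q_{k}=\frac12\delta_{k}^{2}+\frac14(\delta_{k+1}-\delta_{k})^{2}$. Then
$$
\sum_{k=s}^{t}h_{k}q_{k}+\frac34\sum_{k=s-1}^{t}Q_{k}\geq0 .
$$
\end{lemma}
{\bf Proof.} Put $Z_{k}=v_{k}-\frac12\delta_{k+1}$, $\bar u_{k}=\frac12(u_{k}+u_{k-1})$ and
$\zeta_{k}=\delta_{k}-\frac12\delta_{k+1}$. Then
$$
h_{k}=Z_{k}-Z_{k-1}=\bar u_{k}+\zeta_{k},\qquad 2q_{k}=(Z_{k}+Z_{k-1})+(\bar u_{k}-\zeta_{k}),
$$
so $2h_{k}q_{k}=Z_{k}^{2}-Z_{k-1}^{2}+\bar u_{k}^{2}-\zeta_{k}^{2}$. Moreover, $Z_{s-1}=-\frac12\delta_{s}$ and
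$$
\tfrac34Q_{k}-\tfrac12\zeta_{k}^{2}=\tfrac1{16}(\delta_{k}+\delta_{k+1})^{2},\qquad
\tfrac34Q_{s-1}-\tfrac12Z_{s-1}^{2}=\tfrac1{16}(3\delta_{s-1}-\delta_{s})^{2}.
$$
Therefore the expression in the lemma equals
$$
\tfrac12Z_{t}^{2}+\tfrac1{16}(3\delta_{s-1}-\delta_{s})^{2}
+\sum_{k=s}^{t}\left[\tfrac12\bar u_{k}^{2}+\tfrac1{16}(\delta_{k}+\delta_{k+1})^{2}\right],
$$
which is nonnegative. \QED

The term $Q_{s-1}$ refers to an iteration at which the row is not yet active.
We can avoid such a term if we replace $3/4$ with the slightly larger number $25/33$.

\begin{lemma}\label{lm:3.3}
Let $h_{k}=u_{k}-\frac3{10}\delta_{k+1}$ and $Q_{k}=\frac18\delta_{k}^{2}+\frac3{40}(\delta_{k+1}-2\delta_{k})^{2}$. Then
$$
\Phi=\sum_{k=s}^{t}h_{k}q_{k}+\frac{25}{33}\sum_{k=s}^{t}Q_{k}\geq0 .
$$
\end{lemma}
{\bf Proof.} We may take $s=1$. Put $G_{k}=\frac12v_{k}^{2}-\frac3{10}v_{k}u_{k+1}$, so that $G_{0}=0$ and
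$G_{k}-G_{k-1}=v_{k}h_{k}-\frac45u_{k}^{2}$. Since $q_{k}=v_{k}-\delta_{k}$, we get
$h_{k}q_{k}=G_{k}-G_{k-1}+\frac45u_{k}^{2}-\delta_{k}h_{k}$. Expanding and summing gives
\begin{equation}\label{eq:3.4}
1320\,\Phi=660v_{t}^{2}-396v_{t}u_{t+1}+\sum_{k=1}^{t}R(u_{k-1},u_{k},u_{k+1}),
\end{equation}
where $R$ is the quadratic form with the matrix
$$
\begin{pmatrix}425&283&-48\\283&140&-27\\-48&-27&75\end{pmatrix}.
$$
Define quadratic forms in two variables by $V_{0}=0$ and by the matrices
$$
V_{1}=\begin{pmatrix}-49&5\\5&69\end{pmatrix},\
V_{2}=\begin{pmatrix}-12&10\\10&68\end{pmatrix},\
V_{3}=\begin{pmatrix}0&7\\7&69\end{pmatrix},\
V_{k}=\begin{pmatrix}10&6\\6&69\end{pmatrix}
$$
for $k\geq4$. We claim that
\begin{equation}\label{eq:3.5}
V_{k-1}(\xi_{1},\xi_{2})+R(\xi_{1},\xi_{2},\xi_{3})-V_{k}(\xi_{2},\xi_{3})\geq0,\qquad k\geq1 .
\end{equation}
The table lists the entries $r_{ij}$ of the symmetric matrix of this form and its
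leading principal minors $D_{2}$ and $D_{3}$.
$$
\begin{array}{c|rrrrrr|rr}
k&r_{11}&r_{12}&r_{13}&r_{22}&r_{23}&r_{33}&D_{2}&D_{3}\\ \hline
1&425&283&-48&189&-32&6&236&136\\
2&376&288&-48&221&-37&7&152&112\\
3&413&293&-48&208&-34&6&55&22\\
4&425&290&-48&199&-33&6&475&249\\
\geq5&435&289&-48&199&-33&6&3044&1605
\end{array}
$$
Sylvester's criterion gives (\ref{eq:3.5}). Hence the sum in (\ref{eq:3.4}) is at least $V_{t}(u_{t},u_{t+1})$, and for $t\geq4$ we obtain
$$
1320\,\Phi\geq660(v_{t}-0.3u_{t+1})^{2}+10(u_{t}+0.6u_{t+1})^{2}+6u_{t+1}^{2}\geq0 .
$$

For $t=1,2,3$ we use only $R(u_{0},u_{1},u_{2})\geq V_{1}(u_{1},u_{2})$ and substitute $v_{t}=u_{1}+\dots+u_{t}$ in (\ref{eq:3.4}).
This bounds $1320\,\Phi$ from below by a form in $u_{1},\dots,u_{t+1}$. For $t=1$ and $t=2$ its matrices are
$$
\begin{pmatrix}611&-193\\-193&69\end{pmatrix},\qquad
\begin{pmatrix}1036&948&-246\\948&869&-225\\-246&-225&75\end{pmatrix}.
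$$
Their leading principal minors are $611$, $4910$ and $1036$, $1580$, $26196$, respectively.
For $t=3$ the matrix and the Schur complement of its last diagonal entry are
$$
\begin{pmatrix}1036&948&612&-198\\948&1294&916&-246\\612&916&875&-225\\-198&-246&-225&75\end{pmatrix},\qquad
\begin{pmatrix}513.28&298.56&18\\298.56&487.12&178\\18&178&200\end{pmatrix},
$$
where the decimals are exact. The complement has a positive, strictly dominant diagonal.
So all three forms are positive definite. \QED

We can now prove the main convergence result.

\begin{theorem}\label{thm:3.1}
Let (A1)--(A2) hold, and let the schedule and the stepsize satisfy one of the following conditions:
\begin{description}
\item{(i)} $\lambda^{2}\|A_{I_{k}\cup I_{k+1}}\|^{2}<4/3$ for all $k$;
\item{(ii)} $\lambda^{2}\|A_{(k)}\|^{2}<33/25=1.32$ for all $k$.
\end{description}
Then, from any starting point, $\{w^{k}\}$ converges to a point of $W^{*}_{\infty}$.
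\end{theorem}
{\bf Proof.} In case (i) take $h$ and $Q$ from Lemma \ref{lm:3.2} and set $(\gamma,\sigma,\omega)=(3/4,1,1/4)$.
In case (ii) take them from Lemma \ref{lm:3.3} and set $(\gamma,\sigma,\omega)=(25/33,0,3/40)$.
Both expressions $h$ have the form (\ref{eq:3.1}), with $\rho_{-1}=\rho_{1}=1/2$ and with $\rho_{1}=3/10$, respectively.
Since $L$ is finite, the number $c=\max_{k}\lambda^{2}\|A_{I_{k}\cup I_{k+\sigma}}\|^{2}$ satisfies $\gamma c<1$.

For vector sequences we define $Q_{k}$ with squared norms in place of squares. In both cases
$$
h_{k}\delta_{k}=\tfrac12(u_{k}^{2}-u_{k-1}^{2})+Q_{k}+\omega(\delta_{k}^{2}-\delta_{k+1}^{2}).
$$
As $\delta_{N+1}(z)=\mathbf{0}$, this gives
\begin{equation}\label{eq:3.6}
\sum_{k=1}^{N}\langle h_{k}(z),d^{k}\rangle\geq\sum_{k=1}^{N}Q_{k}(z)-\tfrac12\|z_{0}\|^{2}.
\end{equation}

Consider a run $[s,t]$ of a row $a$, and let $u=u^{a}$. If $s>1$, the relevant lemma shows that the run
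contributes at least $-\gamma\sum_{k=s-\sigma}^{t}Q_{k}(u)$ to $S(h)$.
If $s=1$, extend $u$ by $u_{-1}=\eta-u_{0}$ and $u_{k}=0$ for $k<-1$.
Then $q_{1},\dots,q_{t}$ are given by (\ref{eq:3.3}) for the interval $[-1,t]$ with zero in place of $\eta$,
and we apply the lemma on that interval. The terms with $k\leq0$ depend only on $\eta$, $u_{0}$ and $u_{1}$.
Hence this run contributes at least $-\gamma\sum_{k=1}^{t}Q_{k}(u)-C$.

The intervals $[s-\sigma,t]$ belonging to one row are disjoint, and for $k$ in such an interval the row occurs in
$A_{I_{k}\cup I_{k+\sigma}}$. Since $Q_{k}$ is a sum of squares of linear forms, the sum of $Q_{k}(u^{a})$
over the rows of this matrix is at most $c\,Q_{k}(z)$. Therefore
$$
S(h)\geq-\gamma c\sum_{k=1}^{N}Q_{k}(z)-C .
$$
Together with (\ref{eq:3.2}) and (\ref{eq:3.6}) this yields $(1-\gamma c)\sum_{k=1}^{N}Q_{k}(z)\leq C$.
But $Q_{k}(z)\geq\|d^{k}\|^{2}/8$ for $k\leq N$, and $N$ is arbitrary. Proposition \ref{pro:2.1} now applies. \QED

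The constant in (i) is sharp because of the known example with fixed constraints; see e.g. \cite{BUG23}.
Take $f=0$, $X=\mathbb{R}^{n}$, $b=\mathbf{0}$, $I_{k}=L$ and $\lambda^{2}\|A\|^{2}=4/3$. Then
\begin{equation}\label{eq:3.7}
A^{\top}Ax^{0}=\|A\|^{2}x^{0},\quad y^{0}=\tfrac12\lambda Ax^{0}\quad\Longrightarrow\quad w^{k}=(-1)^{k}w^{0}.
\end{equation}
Condition (i) holds for every schedule if $\lambda^{2}\|A\|^{2}<4/3$. It also follows from
(\ref{eq:1.1}) with $c=4/3$ if no iteration both adds and removes constraints.

We next treat the two situations considered in \cite[Theorems 2 and 3]{Kon22}. There, convergence of the whole sequence was
obtained when some permanently active basic set coincides with $I_{k}$ infinitely often. This requirement can be dropped.

\begin{corollary}\label{cor:3.1}
Let (A1) and one of the conditions (i), (ii) of Theorem \ref{thm:3.1} hold. Suppose that either
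\begin{description}
\item{(a)} $W^{*}\neq\varnothing$ and some basic set $I$ is contained in every $I_{k}$, or
\item{(b)} some minimizer of $f$ on $X$ satisfies $Ax=b$, and the union of the recurrent sets is basic.
\end{description}
Then $\{w^{k}\}$ converges to a point of $W^{*}$.
\end{corollary}
{\bf Proof.} In case (a) take $(x^{*},y^{*})\in W^{*}$. The matrices $A_{I}$ and $A$ have the same kernel, so
$A^{\top}y=A^{\top}y^{*}$ for some $y\in Y_{I}$, and $(x^{*},y)\in W^{*}_{\infty}$.
In case (b) the given minimizer $x^{*}$ satisfies $(x^{*},\mathbf{0})\in W^{*}_{\infty}$.
By Theorem \ref{thm:3.1}, $w^{k}\to(\bar x,\bar y)\in W^{*}_{\infty}$. In both cases the union of the
recurrent sets is basic. Hence $A\bar x=b$ and $(\bar x,\bar y)\in W^{*}$. \QED

\section{The exact threshold for two-step schedules}\label{sc:4}

By Theorem \ref{thm:3.1}, an example satisfying (A2) and diverging below $4/3$ must add and remove constraints
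simultaneously. We consider schedules in which each group of constraints overlaps with the next group for one iteration.

\begin{definition}\label{def:4.1}
A schedule is a two-step schedule if $I_{k}=M_{k-1}\cup M_{k}$ for $k\geq0$, where any three
consecutive sets in the sequence $M_{-1},M_{0},M_{1},\dots$ are pairwise disjoint.
\end{definition}

No constraint is permanently active in such a schedule. Thus (A2) means here that some minimizer of $f$ on $X$
satisfies all the constraints used infinitely often, as in feasibility problems. We will show that the exact constant for this class is
$$
c_{0}=2\sqrt2-3/2 .
$$
Put
$$
r=\sqrt2-1,\qquad\beta=\frac1{\sqrt2},\qquad\alpha=1-\beta,\qquad\mu=\frac1{8-3\sqrt2}.
$$
Then $1-r=2\alpha$, $r+\alpha=\beta$, $\mu>1/4$ and $\mu c_{0}=\beta/2$. For an eventually constant sequence $u$ define
\begin{equation}\label{eq:4.1}
e_{k}=\sum_{j\geq0}r^{j}\delta_{k+j},\qquad\chi_{k}=e_{k}-e_{k+1},\qquad h_{k}=u_{k}-\alpha e_{k+1}.
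\end{equation}
This $h$ has the form (\ref{eq:3.1}) with $\rho_{-1}=0$ and $\rho_{j}=\alpha(1-r)r^{j-1}$ for $j\geq1$, so that $\sum_{j\geq1} j\rho_{j}=1/2$.

\begin{lemma}\label{lm:4.1}
For every eventually constant real sequence $u$, the quantities (\ref{eq:4.1}) satisfy
\begin{gather}
h_{k}\delta_{k}=\tfrac12(u_{k}^{2}-u_{k-1}^{2})+\tfrac12\beta\chi_{k}^{2}+\tfrac12\alpha(e_{k}^{2}-e_{k+1}^{2}),\label{eq:4.2}\\
h_{s}u_{s-1}+2h_{s+1}u_{s}+\mu(\chi_{s}^{2}+\chi_{s+1}^{2})\geq0 .\label{eq:4.3}
\end{gather}
\end{lemma}
{\bf Proof.} We have $\delta_{k}=e_{k}-re_{k+1}=\chi_{k}+2\alpha e_{k+1}$. Hence
$$
h_{k}\delta_{k}-\tfrac12(u_{k}^{2}-u_{k-1}^{2})=\tfrac12\delta_{k}(\delta_{k}-2\alpha e_{k+1})=\tfrac12\delta_{k}\chi_{k}.
$$
Since also $\delta_{k}=\beta\chi_{k}+\alpha(e_{k}+e_{k+1})$, we obtain (\ref{eq:4.2}). Next,
$$
u_{s-1}=2h_{s}-u_{s}-\chi_{s},\qquad h_{s+1}=2u_{s}-h_{s}+\beta\chi_{s+1}.
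$$
So the left side of (\ref{eq:4.3}) equals
$$
2h_{s}^{2}-3h_{s}u_{s}+4u_{s}^{2}+(\mu\chi_{s}^{2}-h_{s}\chi_{s})+(\mu\chi_{s+1}^{2}+2\beta u_{s}\chi_{s+1}).
$$
Minimizing over $\chi_{s}$ and $\chi_{s+1}$, we bound it from below by
$$
\Bigl(2-\frac1{4\mu}\Bigr)h_{s}^{2}-3h_{s}u_{s}+\Bigl(4-\frac1{2\mu}\Bigr)u_{s}^{2}=\frac{3\sqrt2}{4}\bigl(h_{s}-\sqrt2\,u_{s}\bigr)^{2},
$$
and (\ref{eq:4.3}) follows. \QED

\begin{theorem}\label{thm:4.1}
Let (A1)--(A2) hold for a two-step schedule, and let $\lambda^{2}\|A_{(k)}\|^{2}<c_{0}$ for all $k$.
Then, from any starting point, $\{w^{k}\}$ converges to a point of $W^{*}_{\infty}$.
\end{theorem}
{\bf Proof.} We keep the notation of Section \ref{sc:3} and put $c=\max_{k}\lambda^{2}\|A_{(k)}\|^{2}<c_{0}$.
By (\ref{eq:3.3}), the sum $S(h)$ consists of the terms
\begin{itemize}
\item $h_{1}q_{1}$ for the rows of $A_{M_{0}}$, where $q_{1}$ does not depend on $N$;
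\item $h_{s}u_{s-1}+2h_{s+1}u_{s}$ for the rows of $A_{M_{s}}$, $1\leq s<N$;
\item $h_{N}u_{N-1}$ for the rows of $A_{M_{N}}$.
\end{itemize}

First take $h$ from (\ref{eq:4.1}). Since $h_{1}(z)=z_{1}-\alpha(e_{1}(z)-d^{1})/r$, the terms of the first kind add up to at least
$-C(1+\|e_{1}(z)\|)$. To those of the second kind we apply (\ref{eq:4.3}).
For the third kind, $h_{N}=u_{N}$ and $\chi_{N}=\delta_{N}$, hence $h_{N}u_{N-1}\geq-\delta_{N}^{2}/4\geq-\mu\chi_{N}^{2}$.
In these estimates $\chi_{k}^{2}$ occurs at most once for each row of $A_{(k)}$, and for no other row. Thus
$$
S(h)\geq-\mu c\sum_{k=1}^{N}\|\chi_{k}(z)\|^{2}-C(1+\|e_{1}(z)\|).
$$
By (\ref{eq:3.2}) and (\ref{eq:4.2}),
$$
\mu(c_{0}-c)\sum_{k=1}^{N}\|\chi_{k}(z)\|^{2}+\tfrac12\alpha\|e_{1}(z)\|^{2}\leq C(1+\|e_{1}(z)\|).
$$
The quadratic term in $\|e_{1}(z)\|$ absorbs the linear one, so $\sum_{k=1}^{N}\|\chi_{k}(z)\|^{2}\leq C$.
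Since $\delta_{k}-\delta_{k+1}=\chi_{k}-r\chi_{k+1}$ and $\chi_{N+1}(z)=\mathbf{0}$, we conclude that
\begin{equation}\label{eq:4.4}
\sum_{k=1}^{N}\|\delta_{k+1}(z)-\delta_{k}(z)\|^{2}\leq C .
\end{equation}

Now apply Lemma \ref{lm:3.1} again, this time with $h_{k}=u_{k}$. The terms of the first kind do not depend on $N$. For the others we have
\begin{gather*}
u_{s}u_{s-1}+2u_{s+1}u_{s}=3u_{s}^{2}+u_{s}(2\delta_{s+1}-\delta_{s})\geq-\tfrac16\delta_{s+1}^{2}-\tfrac16(\delta_{s+1}-\delta_{s})^{2},\\
u_{N}u_{N-1}\geq-\tfrac14\delta_{N}^{2}=-\tfrac14(\delta_{N+1}-\delta_{N})^{2}.
\end{gather*}
By (\ref{eq:4.4}), $S(h)\geq-\frac c6\sum_{k=1}^{N}\|d^{k}\|^{2}-C$. Also,
$\sum_{k=1}^{N}\langle z_{k},d^{k}\rangle\geq\frac12\sum_{k=1}^{N}\|d^{k}\|^{2}-C$.
Hence (\ref{eq:3.2}) gives $(\frac12-\frac c6)\sum_{k=1}^{N}\|d^{k}\|^{2}\leq C$, and Proposition \ref{pro:2.1} applies. \QED

We turn to divergence. Let $f=0$, $X=\mathbb{R}^{n}$ and $b=\mathbf{0}$, so that (A2) holds with $w^{*}=\mathbf{0}$.
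Take a two-step schedule and $y^{0}=\lambda P_{M_{0}}Ax^{0}$. At iteration $k$ we then have
$p^{k}_{i}=\lambda A_{i}x^{k-1}$ for $i\in M_{k}$ and $p^{k}_{i}=2\lambda A_{i}x^{k-1}$ for $i\in M_{k-1}$. Therefore
\begin{equation}\label{eq:4.5}
x^{k}=x^{k-1}-\lambda^{2}(H_{k}+2H_{k-1})x^{k-1},\qquad H_{k}=A_{M_{k}}^{\top}A_{M_{k}}.
\end{equation}
We will let the matrices $H_{k}$ rotate in a plane.

\begin{lemma}\label{lm:4.2}
Let $U$ be the rotation of a Euclidean plane through an angle $\phi\in(0,\pi/2)$, and let $\kappa=\cos\phi$.
Let $a_{0}$ be a unit vector, $a_{k}=U^{k}a_{0}$ and
$T_{k}=E-\theta(a_{k}a_{k}^{\top}+2a_{k-1}a_{k-1}^{\top})$. If
\begin{equation}\label{eq:4.6}
2-3\theta+2(1-\kappa)\theta^{2}<0,
\end{equation}
then there are $\varrho>1$ and $x^{0}\neq\mathbf{0}$ with $\|T_{k}\cdots T_{1}x^{0}\|=\varrho^{k}\|x^{0}\|$ for all $k$.
\end{lemma}
{\bf Proof.} Since $T_{k}=U^{k}T_{0}U^{-k}$, we have $T_{k}\cdots T_{1}=U^{k}B^{k}$ with $B=T_{0}U^{-1}$.
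The matrix $T_{0}$ is symmetric, so $\mathop{\rm tr}B=\kappa\mathop{\rm tr}T_{0}=\kappa(2-3\theta)$.
Also, $\det B=\det T_{0}=1-3\theta+2\theta^{2}(1-\kappa^{2})$. The value of the characteristic polynomial of $B$ at $-1$ is
$$
1+\mathop{\rm tr}B+\det B=(1+\kappa)\left[2-3\theta+2(1-\kappa)\theta^{2}\right]<0 .
$$
Thus $B$ has a real eigenvalue $-\varrho<-1$, and we take a corresponding eigenvector as $x^{0}$. \QED

\begin{theorem}\label{thm:4.2}
Let $c_{0}<c\leq4/3$, $f=0$, $X=\mathbb{R}^{2}$ and $b=\mathbf{0}$. Each of the following occurs for some matrix $A$,
periodic schedule, starting point and stepsize with $\lambda^{2}\|A_{(k)}\|^{2}=c$ for all $k$:
\begin{description}
\item{(i)} the schedule is a two-step schedule, every $I_{k}$ is basic, and $\|x^{k}\|$ grows geometrically;
\item{(ii)} one basic set is contained in every $I_{k}$, and $\{w^{k}\}$ is unbounded.
\end{description}
\end{theorem}
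{\bf Proof.} Let $\theta=c/(1+\kappa)$. For $\kappa=\sqrt2\,c-1\in(0,1)$ we have $\theta=1/\sqrt2$, and the left side of (\ref{eq:4.6})
equals $\sqrt2(c_{0}-c)<0$. By continuity, (\ref{eq:4.6}) also holds for a nearby $\kappa=\cos\phi$ with $\phi/\pi$ rational.
Choose $l\geq3$ such that $l\phi$ is a multiple of $2\pi$. Let $A$ have the one-row blocks $a_{1}^{\top},\dots,a_{l}^{\top}$,
let $M_{k}$ consist of the index congruent to $k$ modulo $l$, and let $\lambda^{2}=\theta$.
The vectors $a_{k-1}$ and $a_{k}$ are linearly independent, so $I_{k}$ is basic. Moreover, $\|A_{(k)}\|^{2}=1+\kappa$.
Recursion (\ref{eq:4.5}) reads $x^{k}=T_{k}x^{k-1}$, and Lemma \ref{lm:4.2} proves (i).

For (ii), append the block $\varepsilon E$ to $A$, keep it always active, and set $\lambda^{2}=c/(1+\kappa+\varepsilon^{2})$.
Then $\lambda^{2}\|A_{(k)}\|^{2}=c$, and for $\varepsilon>0$ the new block alone is basic.
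The linear map $w^{0}\mapsto w^{l}$ of $\mathbb{R}^{2}\times Y_{(0)}$ into itself depends continuously on $\varepsilon$.
By (i), its spectral radius exceeds one at $\varepsilon=0$, hence also for small $\varepsilon>0$.
Such a map has an unbounded orbit. \QED

Theorems \ref{thm:4.1} and \ref{thm:4.2} show that $c_{0}$ is the exact constant for two-step schedules.
Theorems \ref{thm:3.1} (ii) and \ref{thm:4.2} prove (\ref{eq:1.2}). By Theorem \ref{thm:4.2} (ii), the upper bound in
(\ref{eq:1.2}) remains valid if a permanently active basic set is required.

\section{Stepsizes for multi-agent optimization problems}\label{sc:5}

Suppose that each of $m$ agents has a convex function $f_{s}$, a nonempty closed convex set $X_{s}$ and a copy
$x_{s}$ of a common decision variable. We obtain problem (\ref{eq:2.1}) by taking
$f(x)=\sum_{s}f_{s}(x_{s})$, $X=X_{1}\times\dots\times X_{m}$ and one block $x_{s}-x_{t}=\mathbf{0}$ for each pair of agents.
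The set $I_{k}$ is the edge set of the current communication graph, and it is basic if this graph is connected.
Each step of (PDM) then needs only exchanges between neighbours; see \cite[Section 4]{Kon22}.

The number $\|A_{I}\|^{2}$ is the largest Laplacian eigenvalue of the graph with edge set $I$, so it is at most twice
the maximal degree. If all degrees are bounded by $\Delta$, the rule of \cite{Kon22} allows
$\lambda^{2}\Delta<1/4$. Corollary \ref{cor:3.1} immediately gives a larger range.

\begin{corollary}\label{cor:5.1}
Let the multi-agent problem satisfy (A1) and one of the conditions (a), (b) of Corollary \ref{cor:3.1}.
Then $\{w^{k}\}$ converges to a point of $W^{*}$ in each of the following cases:
\begin{description}
\item{(i)} the union of any two consecutive graphs has maximal degree at most $\Delta$, and $\lambda^{2}\Delta<2/3$;
\item{(ii)} each graph has maximal degree at most $\Delta$, and $\lambda^{2}\Delta<0.66$.
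\end{description}
\end{corollary}

Neither assertion holds at $\lambda^{2}\Delta=2/3$. Indeed, the complete bipartite graph $K_{\Delta,\Delta}$ has
largest Laplacian eigenvalue $2\Delta$, and (\ref{eq:3.7}) applies to its incidence matrix.

Incidence matrices are very special, so one might hope that they satisfy (\ref{eq:1.1}) with $c=4/3$ as a sufficient condition.
The usual schedule of a round-robin tournament shows that they do not.

\begin{theorem}\label{thm:5.1}
Take seven agents indexed by residues modulo $7$, with $X_{s}=\mathbb{R}$ and $f_{s}=0$. Let
$$
M_{k}=\{\{s,t\} \ | \ s\neq t,\ s+t\equiv k \ ({\rm mod}\ 7)\},\qquad I_{k}=M_{k-1}\cup M_{k}.
$$
Then every graph is a path through all seven agents, and $c=\lambda^{2}\|A_{(k)}\|^{2}$ does not depend on $k$.
If $1.3287\leq c\leq4/3$, then $\|x^{k}\|$ grows geometrically for some starting point.
\end{theorem}
{\bf Proof.} The sets $M_{0},\dots,M_{6}$ are disjoint matchings with three edges each, so we have a two-step schedule.
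The composition of the maps $s\mapsto k-1-s$ and $s\mapsto k-s$ is the shift $s\mapsto s+1$. Hence the graph $I_{k}$ is connected.
It has six edges and degrees at most two, so it is a path. The largest Laplacian eigenvalue of this path is
$2(1+\kappa)$, where $\kappa=\cos(\pi/7)$.

The matrices in (\ref{eq:4.5}) act by $(H_{k}x)_{s}=x_{s}-x_{k-s}$. Consider the plane spanned by the vectors
$(\cos(2\pi s/7))_{s}$ and $(\sin(2\pi s/7))_{s}$, which are orthogonal and have equal norms.
The vector $(\cos(2\pi s/7-\psi))_{s}$ has polar angle $\psi$ in this plane, and the substitution $s\mapsto k-s$
replaces $\psi$ with $2\pi k/7-\psi$. This is the reflection in the line at angle $k\pi/7$.
So the plane is invariant, and $H_{k}$ acts on it as $2a_{k}a_{k}^{\top}$, where $a_{k}$ is the unit vector at angle $k\pi/7+\pi/2$.

On this plane, (\ref{eq:4.5}) is the recursion of Lemma \ref{lm:4.2} with $\phi=\pi/7$ and $\theta=2\lambda^{2}=c/(1+\kappa)$.
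Inequality (\ref{eq:4.6}) is equivalent to
$$
\frac{4(1+\kappa)}{3+\sqrt{16\kappa-7}}<c<\frac{4(1+\kappa)}{3-\sqrt{16\kappa-7}}.
$$
As $\kappa=0.9009688\ldots$, the left bound is $1.32861\ldots$ and the right bound exceeds $27$. \QED

For example, $\lambda^{2}=0.35$ gives $c=1.3306\ldots$ With this stepsize the method converges on each of the seven
paths if that path is kept fixed, but it can diverge when the paths are used in turn.

We close with comments on earlier work. For fixed constraints, (PDM) is a predictor-corrector scheme that is credited
in \cite{Kon22} to Antipin. It is closely related to the method of Chen and Teboulle \cite{CT94}, and in the variables
$(x^{k},p^{k+1})$ it is the Chambolle--Pock method \cite{CP11}; see also \cite{Bec19}.
The constant $4/3$ was found for the linearized augmented Lagrangian method in \cite{HMY20}. It was carried over to other primal-dual
methods, including decentralized ones on a fixed graph, in \cite{LY21,LY22,MCJH23,BUG23}. Further stepsize regions appear in
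\cite{Upa26,DY26}. These results concern a fixed linear operator. Lower bounds for time-varying networks, such as those in
\cite{MRKG23,KBGF24}, estimate numbers of communication rounds and do not address the stepsize of (PDM).

Several of our tools are borrowed. The weights $\rho_{-1}=\rho_{1}=1/2$ in Lemma \ref{lm:3.2} are those used for the
Chambolle--Pock method in \cite{BUG23}. What we add there is the control of the terms created by activation and removal of a row.
Expressions of the form (\ref{eq:3.1}) are known in control theory as Zames--Falb multipliers \cite{ZF68}, and were applied to optimization
methods in \cite{LRP16}. The last step of Proposition \ref{pro:2.1} adapts the argument for finite families of paracontractions in \cite{EKN92}.
The exact value of $c^{*}$ in (\ref{eq:1.2}) remains open, as does the question whether $0.66$ can be replaced with $2/3$ in
Corollary \ref{cor:5.1} (ii).

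\end{document}
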